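\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand\twoline[2]{\genfrac{\{}{\}}{0pt}{}{\strut#1}{\strut#2}}
\newcommand\R{\mathbf R}
\newcommand\HH{\mathbf H}
\newcommand\rr{\mathbf r}
\newcommand\kk{\mathbf k}
\newcommand\K{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\begin{document}
\title{\bf Extremal non-Shannon inequalities from adhesivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear information inequality is extremal if it is not the sum of two valid
inequalities other than its own multiples. The Zhang--Yeung inequality is known
not to be extremal. We show that each of the six non-Shannon inequalities which
characterize adhesive polymatroid pairs on five elements is extremal, on any
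number $n\ge5$ of variables. The same holds for an infinite family indexed by
rooted trees, which includes the series of Makarychev, Makarychev, Romashchenko
and Vereshchagin. To our knowledge these are the first non-Shannon inequalities
proved to be extremal. In each case the proof determines the closure of a four-
or six-dimensional projection of the entropy region.
\end{abstract}

\noindent{\em Keywords:} polymatroid, adhesivity, entropy region, non-Shannon
inequality, extremal ray

\noindent{\em Classification:} 94A17, 05B35, 52A20

\section{Preliminaries}\label{sec:prelim}

Let $N$ be a finite set. A {\em polymatroid} on $N$ is a monotone submodular
function $f$ on the subsets of $N$ with $f(\emptyset)=0$. Unions are written by
juxtaposition, and elements are not distinguished from singletons. A {\em form}
is a linear function $L(f)=\sum_{I\ne\emptyset}c_If(I)$ with real coefficients.
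The following forms have their own notation:
\begin{align*}
 (I|K)&=f(IK)-f(K), & (I,J|K)&=(I|K)-(I|JK),\\
 (I,J)&=(I,J|\emptyset), & [a,b,c,d]&=(a,b|c)+(a,b|d)+(c,d)-(a,b).
\end{align*}
The last one is the {\em Ingleton form}. A {\em Shannon form} is a non-negative
combination of the {\em basic} forms $(i,j|K)$ and $(i|N{-}i)$. These are
exactly the forms which are non-negative on all polymatroids.

\subsection{Valid and extremal inequalities}

A polymatroid is {\em entropic} if $f(I)=\HH(\xi_i:i\in I)$ for some random
variables $\xi_i$ taking finitely many values. The closure of the set of
entropic polymatroids is a convex cone \cite{zy97}, whose members are called
{\em almost entropic}. The form $L$, or the inequality $L\ge0$, is {\em valid}
if $L$ is non-negative on this cone. We call $F$ a {\em summand} of $L$ if both
$F$ and $L-F$ are valid. A valid form $L\ne0$ is {\em extremal} if all of its
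summands are multiples of $L$. Thus an extremal inequality is not a non-negative
combination of other valid inequalities, whatever method is used to prove them.

The valid forms make up a closed pointed cone, so the extremal ones generate all
others. The first valid non-Shannon form was found by Zhang and Yeung
\cite{zy98}. Mat\'u\v s \cite{matus-inf} proved that the cone is not polyhedral
when $|N|\ge4$, hence there are infinitely many extremal non-Shannon
inequalities. His argument does not identify any of them. Long lists of valid
inequalities are known, see \cite{dfz4,cs-five}, but further searches have often
made earlier entries redundant. Dougherty, Freiling and Zeger \cite{dfz4} showed
that even the Zhang--Yeung inequality is superseded in this way. We know of no
non-Shannon inequality whose extremality has been established before.

For forms $F_1,\dots,F_k$ let $\K(F_1,\dots,F_k)\subseteq\R^k$ be the closure
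of the image of the almost entropic cone under
$f\mapsto(F_1(f),\dots,F_k(f))$. This is a closed convex cone, and
$\sum\lambda_iF_i$ is valid if and only if $\sum\lambda_it_i\ge0$ for each of
its points $t$.

\subsection{Inequalities from adhesive extensions}

Let $M$, $X$, $Y$ be disjoint. Any distribution on $MXY$ can be replaced by one
which has the same marginals on $MX$ and on $MY$, and in which $X$ and $Y$ are
independent given $M$. In the terminology of Mat\'u\v s \cite{matus-adh}, the
restrictions of an entropic polymatroid to $MX$ and $MY$ are {\em adhesive}.
Consequently, if a form involves only subsets of $MX$ and subsets of $MY$, then
$(X,Y|M)=0$ may be assumed when proving its validity.

On five elements the conditions for adhesivity were determined by Mat\'u\v s
\cite{matus-adh} and Csirmaz \cite[Theorems 7, 16 and Corollary 11]{cs-one}. Up
to renaming the elements there are six of them. Gluing along two elements gives
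\begin{align}
 [a,b,c,d]+(a,b|z)+(a,z|b)+(b,z|a)&\ge0,\label{eq:one}\\
 [a,b,c,d]+(a,c|z)+(a,z|c)+(c,z|a)&\ge0,\label{eq:two}
\end{align}
and gluing along three elements gives the four inequalities
\begin{equation}\label{eq:three}
 (a,x|c)+(a,b|x)+(a,b|y)+(c,y)-(a,b)
 +\twoline{(b,x|ac)}{(b,y|ac)}+\twoline{(c,x|ab)}{(c,y|ab)}\ge0,
\end{equation}
where one line is taken from each pair of braces. All six are valid. Inequality
(\ref{eq:one}) is due to Makarychev, Makarychev, Romashchenko and Vereshchagin
\cite{mmrv}, and putting $z=c$ in it gives the Zhang--Yeung inequality.

Inequality (\ref{eq:one}) is the first member of a larger family. By a {\em
tree} we mean a finite rooted tree $T$ with at least one edge, in which every
inner (non-leaf) node has at least two children. The set $V$ of non-root nodes
is part of the ground set, and so are three further elements $a$, $b$, $z$. In
formulas the root $\rho$ stands for the empty set. Let $C_v$ be the set of
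children of $v$ if $v$ is inner, and let $C_v=\{a,b\}$ if $v$ is a leaf. Put
$$
 n_v=|C_v|,\qquad \tau_v=\sum_{u\in C_v}(u|v)-(C_v|v).
$$
Each $\tau_v$ is a Shannon form, and $\tau_v=(a,b|v)$ for a leaf. The root has
weight $w_\rho=1$, and every child $u$ of $v$ has weight $w_u=w_v/(n_v-1)$. The
total weight $W$ of the leaves is larger than $1$. Define
\begin{align*}
 U_T&=\sum_v\frac{w_v}{n_v-1}\,\tau_v-(a,b),\\
 L_T&=U_T+(a,b|z)+(W-1)\big((a,z|b)+(b,z|a)\big).
\end{align*}
If $T$ is a star with leaves $c_1,\dots,c_n$, then $(n-1)L_T\ge0$ reads
$$
 \sum_i(a,b|c_i)+\sum_if(c_i)-f(c_1\dots c_n)
 +(n-1)\big((a,b|z)-(a,b)\big)+(a,z|b)+(b,z|a)\ge0.
$$
This is the series of \cite{mmrv}, and $n=2$ gives (\ref{eq:one}). For binary
trees $U_T\ge0$ is one of the tree-generated linear rank inequalities of
\cite{dfz5}.

\begin{theorem}\label{thm:main}
Each of the six inequalities in {\rm(\ref{eq:one})--(\ref{eq:three})}, and the
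inequality $L_T\ge0$ for every tree $T$, is valid, non-Shannon and extremal on
every finite ground set which contains its elements.
\end{theorem}

Thus none of the inequalities obtained by a single gluing on five elements can
be superseded, even by using additional variables. Theorem \ref{thm:main} is
proved in Theorems \ref{thm:tree}, \ref{thm:two} and Corollary
\ref{cor:three}. Each proof has two steps. First, linear polymatroids on which
the inequality is tight confine its summands to a space of dimension four or
six. Second, distributions with rare events show exactly which members of that
space are valid.

Most of these distributions become tight only in the limit, after a rescaling
under which other entropies tend to infinity. This suffices for extremality, but
it does not show that the face cut out by the inequality has codimension one. We
leave this question open.

\begin{problem}\rm
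Does any inequality of Theorem \ref{thm:main} define a facet of the almost
entropic cone?
\end{problem}

\subsection{Circuit coordinates}\label{subsec:circuit}

For non-empty $A,C\subseteq N$ let $\chi_C(I)$ be $1$ if $C\subseteq I$ and $0$
otherwise, and put
$$
 \rr_A(I)=\min\{1,|A\cap I|\},\qquad \kk_C(I)=|I|-\chi_C(I).
$$
Both are entropic up to the unit of entropy. In $\rr_A$ the elements of $A$ are
copies of one fair bit and the other elements are constant. In $\kk_C$ the
elements are uniform bits subject only to the condition that those in $C$ have
even sum.

A form $F$ is {\em balanced} \cite{chan} if $F(\rr_i)=0$ for all $i\in N$. The
{\em circuit coordinates} of a balanced form are the numbers
$$
 \widehat F(C)=F(\kk_C)=-F(\chi_C),\qquad |C|\ge2,
$$
and its {\em support} is the family of those $C$ for which $\widehat F(C)\ne0$.
The functions $\chi_C$ form a basis and $\chi_i=\rr_i$, so a balanced form is
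determined by its circuit coordinates. Inclusion--exclusion gives
\begin{equation}\label{eq:rA}
 F(\rr_A)=\sum_{C\subseteq A,\ |C|\ge2}(-1)^{|C|}\,\widehat F(C).
\end{equation}
The form $(i,j|K)$ is balanced. Its coordinate at $C$ is $1$ if
$ij\subseteq C\subseteq ijK$, and $0$ otherwise. Its value at $\rr_A$ is $1$ if
$i,j\in A$ and $A\cap K=\emptyset$, and $0$ otherwise. All forms in Theorem
\ref{thm:main} are combinations of such terms, so they are balanced, and their
supports use no elements other than their own.

\begin{lemma}\label{lemma:summand}
Let $F$ be a summand of the balanced form $L$. Then $F$ vanishes at every almost
entropic polymatroid at which $L$ vanishes. In particular, $F$ is balanced and
its support is contained in the support of $L$.
\end{lemma}
\begin{proof}
We have $0\le F(f)\le L(f)$ for every almost entropic $f$. Apply this to
$\rr_i$ and $\kk_C$.
\end{proof}

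An extremal Shannon form must be a multiple of a basic form. The form
$(i|N{-}i)$ is not balanced, and the support of $(i,j|K)$ contains only one
two-element set. The support of each form in Theorem \ref{thm:main} contains at
least two. Hence these forms are non-Shannon once they are known to be extremal.

\begin{lemma}\label{lemma:orthant}
Suppose that $\K(L,F_1,\dots,F_k)$ is the non-negative orthant, and that every
summand of $L$ is a linear combination of $L,F_1,\dots,F_k$. Then $L$ is
extremal.
\end{lemma}
\begin{proof}
Let $F=\lambda L+\sum\mu_iF_i$ be a summand. The validity of $F$ gives
$\mu_i\ge0$, and the validity of $L-F$ gives $-\mu_i\ge0$.
\end{proof}

\section{Distributions with rare events}\label{sec:rare}

From now on entropies are computed with natural logarithms, and the notation for
forms is also applied to random variables. Families of distributions with
vanishing probabilities were used by Kaced and Romashchenko \cite{kr} to show
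that certain conditional inequalities do not follow from unconditional ones. We
use such families to find exact coefficients. The following estimate supplies
the leading terms.

\begin{lemma}\label{lemma:rare}
Let $\alpha$ be the indicator of an event of probability $\varepsilon>0$. Suppose
that $\eta$ is constant on this event, and that $\eta$ takes this constant value
with probability $q$. Then
$$
 \varepsilon\ln(q/\varepsilon)\le\HH(\alpha|\eta)\le
 \varepsilon\ln(q/\varepsilon)+\varepsilon.
$$
\end{lemma}
\begin{proof}
All other values of $\eta$ force $\alpha=0$. So
$\HH(\alpha|\eta)=\varepsilon\ln\frac q\varepsilon+
(q-\varepsilon)\ln\frac q{q-\varepsilon}$, and the second term lies between $0$
and $\varepsilon$.
\end{proof}

In the next two examples a {\em $p$-bit} takes the value $1$ with probability
$p$, and $0$ otherwise. We let $p\to0$, put $\ell=p^2\ln(1/p)$, and write
$s\approx t$ for $s-t=O(p^2)$. Note that $p^2=o(\ell)$. The conjunction and
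disjunction of two bits is a classical way to violate the Ingleton inequality,
see \cite{matus-studeny,dfz4}.

\begin{example}\label{ex:and}
Let $\gamma,\delta$ be independent $p$-bits, $\alpha=\gamma\wedge\delta$ and
$\beta=\gamma\vee\delta$. Then
$(\alpha,\beta|\gamma)=(\alpha,\beta|\delta)=(\gamma,\delta)=0$ and
$$
 \HH(\alpha|\gamma)\approx\HH(\alpha|\beta\gamma)\approx
 (\alpha,\beta)\approx(\alpha,\gamma)\approx\ell,\qquad
 [\alpha,\beta,\gamma,\delta]\approx-\ell.
$$
\end{example}
\begin{proof}
The value $\gamma=0$ fixes $\alpha$ and the value $\gamma=1$ fixes $\beta$, and
the same is true for $\delta$. This gives the exact equalities. Apply Lemma
\ref{lemma:rare} with $\varepsilon=p^2$. It gives $\HH(\alpha)\approx2\ell$. For
$\eta=\beta$, $\gamma$ and $\beta\gamma$ we have $p\le q\le2p$, hence
$\HH(\alpha|\eta)\approx\ell$. Finally,
$[\alpha,\beta,\gamma,\delta]=-(\alpha,\beta)$.
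\end{proof}

\begin{example}\label{ex:or}
Let $\sigma,\sigma',\delta$ be independent $p$-bits, and put
$\alpha=\sigma\vee\delta$, $\beta=\sigma'\vee\delta$,
$\gamma=\alpha\wedge\beta\wedge\neg\delta$. Then
$$
 \HH(\gamma|\alpha)\approx\HH(\gamma|\alpha\beta)\approx\ell,\qquad
 [\alpha,\beta,\gamma,\delta]\approx-\ell.
$$
\end{example}
\begin{proof}
Apply Lemma \ref{lemma:rare} to $\gamma$, with $\varepsilon=p^2(1-p)$. It gives
$\HH(\gamma)\approx\HH(\gamma|\delta)\approx2\ell$. For $\eta=\alpha$, $\beta$
and $\alpha\beta$ we have $p\le q\le2p$, hence $\HH(\gamma|\eta)\approx\ell$.
Therefore $(\gamma,\delta)\approx0$ and
$$
 (\alpha,\beta|\gamma)-(\alpha,\beta)=
 \HH(\gamma|\alpha)+\HH(\gamma|\beta)-\HH(\gamma|\alpha\beta)-\HH(\gamma)
 \approx-\ell.
$$
The remaining term $(\alpha,\beta|\delta)$ is zero.
\end{proof}

\section{Gluing along two elements}\label{sec:two}

We treat the forms $L_T$ first, and then inequality (\ref{eq:two}). In every
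distribution below, the elements of $N$ which are not mentioned are constant.

\subsection{Tree inequalities}

Fix a tree $T$. The validity of $L_T$ follows by the usual adhesivity argument.
We give the details because the error terms are needed later. For
$I\subseteq abV$ put $e(I)=(ab,z)-(I,z)$. Then
$$
 e(a)=(b,z|a),\quad e(b)=(a,z|b),\quad
 e(\emptyset)=(a,b)-(a,b|z)+e(a)+e(b).
$$
For each node $v$ let $s_v=\tau_v+\sum_{u\in C_v}e(u)-(n_v-1)e(v)$. In the
weighted sum of these forms the terms $e(v)$ with $v\in V$ cancel, and what
remains is $U_T+(a,b)+W(e(a)+e(b))-e(\emptyset)$. That is,
\begin{equation}\label{eq:LT}
 L_T=\sum_v\frac{w_v}{n_v-1}\,s_v.
\end{equation}
Let $\tau'_v=\sum_{u\in C_v}(u|vz)-(C_v|vz)$, which is a Shannon form. Since
$(I|vz)=(I|v)-e(v)+e(Iv)$, we have
\begin{equation}\label{eq:slack}
 s_v=\tau'_v+\sum_{u\in C_v}\big(e(u)-e(uv)\big)+e(C_vv).
\end{equation}

\begin{lemma}\label{lemma:valid}
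The form $L_T$ is valid.
\end{lemma}
\begin{proof}
It involves only subsets of $abV$ and of $abz$, so we may assume $(V,z|ab)=0$.
Then $e(I)=(abV,z|I)$ is non-negative and non-increasing in $I$. By
(\ref{eq:slack}) every $s_v$ is non-negative, and (\ref{eq:LT}) gives the claim.
\end{proof}

\begin{lemma}\label{lemma:tree-span}
Every summand of $L_T$ is a linear combination of $U_T$, $(a,b|z)$, $(a,z|b)$
and $(b,z|a)$.
\end{lemma}
\begin{proof}
The coordinate of $\tau_v$ at $C$ is $1$ if $C\subseteq C_vv$ and
$|C\cap C_v|\ge2$, and it is $0$ otherwise. So the four forms in the statement
are supported on the family $\mathcal C$ which consists of
\begin{itemize}
\item the sets $ab$, $az$, $bz$, $abz$, and $abu$ for each leaf $u$;
\item the sets $S$ and $Sv$, where $v$ is inner, $S\subseteq C_v$ and $|S|\ge2$.
\end{itemize}
The value $\tau_v(\rr_A)$ is $0$ if $v\in A$, and it is
$\max\{0,|A\cap C_v|-1\}$ otherwise. We claim that all four forms vanish at
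$\rr_A$ for the following sets $A$.
\begin{enumerate}
\item[(i)] $A=Sv$, where $v\ne\rho$ is inner and $S\subseteq C_v$.
\item[(ii)] $A=abz\cup(V{-}R)$, where $R$ is a subtree containing the root, and
every inner node of $T$ which lies in $R$ has a child outside $R$.
\end{enumerate}
In case (i) every term is zero. In case (ii) the three forms containing $z$ are
zero, $(a,b)=1$, and $\tau_v=0$ for $v\notin R$. For $v\in R$ the term
$w_v\tau_v/(n_v-1)$ equals $w_v$ minus the total weight of the children of $v$
in $R$. These terms add up to $w_\rho=1$, hence $U_T(\rr_A)=0$.

By Lemma \ref{lemma:summand} it is now enough to consider a balanced form $F$
which is supported on $\mathcal C$ and vanishes at all these $\rr_A$. Put
$$
 g(F)=\widehat F(ab)+\widehat F(az)+\widehat F(bz)-\widehat F(abz)
 -\sum_{u\text{ leaf}}\widehat F(abu).
$$
As $g(U_T)=(W-1)-W=-1$, after adding a multiple of $U_T$ we may assume $g(F)=0$.
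For inner $v$ and $S\subseteq C_v$ let
$$
 \varphi_v(S)=\sum_{S'\subseteq S,\ |S'|\ge2}(-1)^{|S'|}\widehat F(S').
$$
Put $\psi_v=\varphi_v(C_v)$ if $v$ is inner, and $\psi_v=\widehat F(abv)$ if $v$
is a leaf.

Apply (\ref{eq:rA}) to the sets in (i). Induction on $|S|$ shows that
$\widehat F(Sv)=\widehat F(S)$ whenever $v\ne\rho$, $S\subseteq C_v$ and
$|S|\ge2$. Thus in (\ref{eq:rA}) the contributions of $S$ and $Sv$ cancel when
$v\in A$, and the sets in (ii) give
\begin{equation}\label{eq:R}
 \sum_{v\in R\text{ leaf}}\psi_v+\sum_{v\in R\text{ inner}}\varphi_v(C_v{-}R)=0.
\end{equation}
The choice $R=\{\rho\}$ shows that $\psi_\rho=0$. Let $v$ be inner, let $P$ be
the path from the root to $v$, and let $J$ be a proper subset of $C_v$. Both $P$
and $P\cup J$ are allowed as $R$. Subtracting the two instances of (\ref{eq:R}),
\begin{equation}\label{eq:J}
 \varphi_v(C_v{-}J)+\sum_{u\in J}\psi_u=\psi_v.
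\end{equation}
Suppose $\psi_v=0$. Since $\varphi_v$ is zero on singletons, any $n_v-1$ of the
numbers $\psi_u$, $u\in C_v$, have sum zero. So these numbers are equal, and
hence they are zero. Then (\ref{eq:J}) shows that $\varphi_v$ is identically
zero, that is, $\widehat F(S)=0$ for all $S\subseteq C_v$ with $|S|\ge2$.

Going down from the root we find that $F$ is supported on $ab$, $az$, $bz$ and
$abz$. Together with $g(F)=0$ this means
$F=\widehat F(ab)\,(a,b|z)+\widehat F(az)\,(a,z|b)+\widehat F(bz)\,(b,z|a)$.
\end{proof}

The next example shows that the coefficient $W-1$ in $L_T$ cannot be lowered.

\begin{example}\label{ex:tree}
Let $h$ be the height of $T$. For small $\varepsilon>0$ there is a distribution
with $z=a$ such that, as $\varepsilon\to0$,
$$
 L_T=O(\varepsilon),\qquad
 (a,z|b)=2^{-h}\varepsilon\ln(1/\varepsilon)+O(\varepsilon).
$$
\end{example}
\begin{proof}
Choose a random $\omega$ which is either a node of $T$ or an extra symbol $*$.
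The symbol $*$ has probability $\varepsilon$, each leaf has probability
$\varepsilon^{1-2^{-h}}$, and each inner node at depth $j\ge1$ has probability
$\varepsilon^{1-2^{-j}}$. The root gets the remaining probability, which tends
to $1$. Let $T_v$ consist of $v$ and its descendants. The variables are the
indicators of the following events:
$$
 a,\,z:\ \omega=*;\qquad b:\ \omega=*\text{ or $\omega$ is a leaf};\qquad
 v\in V:\ \omega=*\text{ or }\omega\in T_v.
$$
Here $e(I)=\HH(a|I)$ and $(a,z|b)=e(b)$. For a leaf $v$, Lemma \ref{lemma:rare}
shows that both $e(b)$ and $e(bv)$ are
$2^{-h}\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$. This proves the second
claim. For a leaf, (\ref{eq:slack}) reduces to $s_v=e(b)-e(bv)$, which is
therefore $O(\varepsilon)$.

Now let $v$ be an inner node at depth $j\ge0$. Two children of $v$ are both $1$
exactly when $a=1$, so $e(C_vv)=0$. For a child $u$, the value $u=0$ fixes $a$
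and the value $u=1$ fixes $v$, so $e(u)=e(uv)$. Hence $s_v=\tau'_v$.

The pair $vz$ tells whether $\omega=*$, $\omega\in T_v$, or neither, and the
children of $v$ are constant except in the second case. Put
$Q_u=\Pr(\omega\in T_u)$. Given $\omega\in T_v$, the children are indicators of
disjoint events with probabilities $\pi_u=Q_u/Q_v$. Let $\pi$ be the sum of
these probabilities. The sum of the entropies of these indicators exceeds their
joint entropy by
$$
 -\sum_{u\in C_v}(1-\pi_u)\ln(1-\pi_u)+(1-\pi)\ln(1-\pi)
 \le\pi-(1-\pi)\pi=\pi^2.
$$
Consequently $\tau'_v\le Q_v\pi^2=\big(\sum_{u\in C_v}Q_u\big)^2/Q_v$. We have
$Q_u=O(\varepsilon^{1-2^{-j-1}})$ for each child, and
$Q_v\ge\frac12\varepsilon^{1-2^{-j}}$. So $\tau'_v=O(\varepsilon)$, and
$L_T=O(\varepsilon)$ follows from (\ref{eq:LT}).
\end{proof}

\begin{theorem}\label{thm:tree}
For every tree $T$ the cone $\K\big(L_T,(a,b|z),(a,z|b),(b,z|a)\big)$ is the
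non-negative orthant of $\R^4$, and $L_T$ is extremal.
\end{theorem}
\begin{proof}
The four forms are valid, so we need to show that the cone contains the four
unit vectors. If $A$ consists of two children of the root, then $L_T(\rr_A)>0$
and the other three forms vanish at $\rr_A$. This gives the first unit vector.

For the second, let the children of the root be independent fair bits, and let
every other node of $V$ be a copy of its parent. Let $a$ be the conjunction and
$b$ the disjunction of these bits, and let $z$ be constant. Each bit fixes
either $a$ or $b$, so every $\tau_v$ is zero. Thus $U_T=-(a,b)$ and $L_T=0$. We
have $(a,z|b)=(b,z|a)=0$, while $(a,b|z)=(a,b)>0$ as $a=1$, $b=0$ is impossible.

In Example \ref{ex:tree} we have $(a,b|z)=(b,z|a)=0$. Dividing by $(a,z|b)$ and
letting $\varepsilon\to0$ gives the third unit vector. The fourth is obtained by
exchanging $a$ and $b$. Extremality now follows from Lemmas
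\ref{lemma:orthant} and \ref{lemma:tree-span}.
\end{proof}

The tree can be read off from the support of $L_T$, which is the family
$\mathcal C$ above. Its pairs form disjoint complete graphs, one on $abz$ and one
on the children of each inner node. The pair $ab$ is the only one lying in two or
more triples of $\mathcal C$ which leave its component. For a pair of siblings,
such a triple names their parent. Thus non-isomorphic trees give inequalities
which remain different under every permutation of the elements.

\subsection{The second five-element inequality}

\begin{theorem}\label{thm:two}
Let $L$ be the left hand side of {\rm(\ref{eq:two})}. The cone
$\K\big(L,(a,c|z),(a,z|c),(c,z|a)\big)$ is the non-negative orthant of $\R^4$,
and $L$ is extremal.
\end{theorem}
\begin{proof}
The four forms are valid, and $\rr_{cd}$ gives the first unit vector. For the
others put $(a,b,c,d)=(\alpha,\beta,\gamma,\delta)$ from the examples of Section
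\ref{sec:rare}, and choose $z$ as shown in the table. The entries are correct up
to $O(p^2)$.
\begin{center}\begin{tabular}{|ll|cccc|c|}
\hline
distribution & $z$ & $[a,b,c,d]$ & $(a,c|z)$ & $(a,z|c)$ & $(c,z|a)$ & $L$\\
\hline
Example \ref{ex:and} & constant & $-\ell$ & $\ell$ & $0$ & $0$ & $0$\\
Example \ref{ex:and} & $\alpha$ & $-\ell$ & $0$ & $\ell$ & $0$ & $0$\\
Example \ref{ex:or} & $\gamma$ & $-\ell$ & $0$ & $0$ & $\ell$ & $0$\\
\hline
\end{tabular}\end{center}
Dividing by $\ell$ and letting $p\to0$ gives the remaining unit vectors. In
particular, the four forms are linearly independent.

They are supported on the eight sets $ab$, $cd$, $abc$, $abd$, $ac$, $az$, $cz$,
$acz$, and they vanish at $\rr_A$ for $A=abd$, $acz$, $abcz$, $abcdz$. By
(\ref{eq:rA}) each of these points imposes a linear condition on the eight
coordinates. The conditions involve $abd$, $acz$, $abc$ and $cd$, respectively,
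and each of these coordinates is absent from the earlier conditions. So the
solutions form a space of dimension four, which is spanned by our four forms. By
Lemma \ref{lemma:summand} this space contains every summand of $L$, and Lemma
\ref{lemma:orthant} applies.
\end{proof}

\section{Gluing along three elements}\label{sec:three}

The four inequalities in (\ref{eq:three}) can be handled together. Put
\begin{gather*}
 D=(a,x|c)+(a,b|x)+(a,b|y)+(c,y)-(a,b),\\
 X_a=(a,x|bc),\quad X_b=(b,x|ac),\quad X_c=(c,x|ab),\quad
 Y_b=(b,y|ac),\quad Y_c=(c,y|ab).
\end{gather*}
The form $D$ has coordinate $1$ at $ab$, $ax$, $cy$, $abx$, $acx$, $aby$, and
$0$ elsewhere. The form $X_a$ does not occur in (\ref{eq:three}), but it is
needed to describe the possible summands. The next theorem says that for these
six quantities adhesivity and non-negativity are the only constraints.

\begin{theorem}\label{thm:three}
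The cone $\K(D,X_a,X_b,X_c,Y_b,Y_c)$ consists of the points whose last five
coordinates are non-negative and which satisfy
\begin{equation}\label{eq:min}
 D+\min\{X_b,Y_b\}+\min\{X_c,Y_c\}\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Inequality (\ref{eq:min}) restates (\ref{eq:three}), which is
\cite[Corollary 12]{cs-one}. It can be checked from the identity
$$
 D+(x,y|ac)+(x,y|ab)=(a,b|xy)+(x,y|a)+(x,y|b)+(c,y|x)+(a,x|cy),
$$
since $(x,y|abc)=0$ implies $(x,y|ac)\le\min\{X_b,Y_b\}$ and
$(x,y|ab)\le\min\{X_c,Y_c\}$.

The cone described in the statement is generated by the six unit vectors and by
$$
 P=(-1,0,1,0,1,0),\qquad Q=(-1,0,0,1,0,1).
$$
Indeed, subtracting $\min\{X_b,Y_b\}P+\min\{X_c,Y_c\}Q$ from one of its points
leaves a non-negative vector. The polymatroids $\kk_{ab}$, $\kk_{bx}$,
$\kk_{cx}$, $\kk_{by}$ and $\kk_{acy}$ give the unit vectors of $D$, $X_b$,
$X_c$, $Y_b$ and $Y_c$. Each of the three remaining generators is obtained by
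dividing the values below by $\ell$ and letting $p\to0$.

{\em The unit vector of $X_a$.} In Example \ref{ex:and} put $x=\alpha$,
$y=\delta$, $a=(\alpha,\delta)$, $b=\beta$, $c=\gamma$, where $a$ is the pair of
the two bits. As $a$ determines $x$ and $y$, we have $X_b=X_c=Y_b=Y_c=0$. Also
$X_a=\HH(\alpha|\beta\gamma)\approx\ell$. Using
$(\alpha,\beta|\delta)=(\gamma,\delta)=0$ and the chain rule,
$$
 D=\HH(\alpha|\gamma)+(\delta,\beta|\alpha)-(\alpha\delta,\beta)
  =\HH(\alpha|\gamma)-(\alpha,\beta)\approx0.
$$

{\em The vector $P$.} Keep $x$, $y$ and $c$, but exchange $a$ and $b$. Now $b$
determines $x$ and $y$, so $X_a=X_c=Y_c=0$. Given $\beta$ and $\gamma$, the bits
$\alpha$ and $\delta$ determine each other. Hence
$X_b=Y_b=\HH(\alpha|\beta\gamma)\approx\ell$. The first term of $D$ becomes
$(\beta,\alpha|\gamma)=0$ and the others do not change, so
$D=-(\alpha,\beta)\approx-\ell$.

{\em The vector $Q$.} Take Example \ref{ex:or} and a fair bit $\kappa$
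independent of it. Put $x=\gamma$, $y=\delta$ and $b=\beta$. Let $a$ be the pair
$(\alpha,\kappa)$, and let $c$ be the pair $(\gamma,\beta\oplus\kappa)$. As $c$
determines $x$, we have $X_a=0$ and $(a,x|c)=0$. As $ac$ determines $b$, we have
$X_b=Y_b=0$. Each of $\kappa$ and $\beta\oplus\kappa$, taken alone, is
independent of $\alpha\beta\gamma\delta$, so
$D=[\alpha,\beta,\gamma,\delta]\approx-\ell$. Finally, $\gamma$ is a function of
$\alpha\beta\delta$, which gives $X_c=Y_c=\HH(\gamma|\alpha\beta)\approx\ell$.
\end{proof}

\begin{lemma}\label{lemma:three-span}
Every summand of any of the four forms in {\rm(\ref{eq:three})} is a linear
combination of $D$, $X_a$, $X_b$, $X_c$, $Y_b$ and $Y_c$.
\end{lemma}
\begin{proof}
These six forms are linearly independent by Theorem \ref{thm:three}. They are
supported on fourteen sets: the seven sets $Ix$ with
$\emptyset\ne I\subseteq abc$, and $ab$, $by$, $cy$, $aby$, $acy$, $bcy$,
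$abcy$. By Lemma \ref{lemma:summand} it is enough to find eight almost entropic
polymatroids at which the six forms vanish, and which impose independent
conditions on these fourteen coordinates.

Let $a$, $b$, $c$ be pairwise independent fair bits with even sum, and let $x$
be constant. Denote the resulting polymatroid, measured in bits, by $f_1$ when
$y=b$ and by $f_2$ when $y=a$. Then
$f_1=\rr_a+\rr_c+\rr_{by}-\chi_{abc}-\chi_{acy}+\chi_{abcy}$, and $f_2$ is
obtained by exchanging $a$ and $b$. Thus for a balanced $F$ supported on the
fourteen sets,
$$
 F(f_1)=\widehat F(by)+\widehat F(acy)-\widehat F(abcy),\qquad
 F(f_2)=\widehat F(bcy)-\widehat F(abcy).
$$
The eight polymatroids are listed in the first row below.
\begin{center}\begin{tabular}{|l|cccccccc|}
\hline
polymatroid & $\rr_{aby}$ & $\rr_{acx}$ & $\rr_{bcx}$ & $\rr_{abxy}$ &
$\rr_{abcx}$ & $f_1$ & $f_2$ & $\rr_{abcxy}$\\
new coordinate & $aby$ & $acx$ & $bcx$ & $abx$ & $abcx$ & $acy$ & $bcy$ & $cy$\\
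\hline
\end{tabular}\end{center}
In each of them any two of $a$, $b$, $c$ determine all elements, so the five
forms other than $D$ vanish. So does $D$, by (\ref{eq:rA}) and the two formulas
above. The second row names a coordinate which occurs in the corresponding
condition and in none to its left. Hence the eight conditions are independent.
\end{proof}

\begin{corollary}\label{cor:three}
The four inequalities in {\rm(\ref{eq:three})} are extremal.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:three}, the form
$$
 \lambda D+\mu_aX_a+\mu_bX_b+\mu_cX_c+\nu_bY_b+\nu_cY_c
$$
is valid if and only if all six coefficients are non-negative,
$\mu_b+\nu_b\ge\lambda$ and $\mu_c+\nu_c\ge\lambda$. Let $L$ be one of the forms
in (\ref{eq:three}), and let $F$ be a summand of $L$. By Lemma
\ref{lemma:three-span} both $F$ and $L-F$ have this shape, so both satisfy these
conditions. Any condition which holds with equality for $L$ then holds with
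equality for $F$. Thus the three coefficients which are zero in $L$ are zero in
$F$, and the other two of $\mu_b,\mu_c,\nu_b,\nu_c$ are equal to $\lambda$. That
is, $F=\lambda L$.
\end{proof}

Together with Theorems \ref{thm:tree} and \ref{thm:two}, and the remark after
Lemma \ref{lemma:summand}, this proves Theorem \ref{thm:main}.

\end{document}
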